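\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\opt}{\mathrm{opt}}

\title{Stochastic Monotone Submodular Maximization\\ with Two Rounds of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a monotone submodular function over a feasible domain when each element is active independently with probability $p$ and its state can be learned only by a query.
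Maehara and Yamaguchi showed that, if the domain admits an $(\alpha,\beta)$-uniform exchange map, then roughly $1/(\alpha(\alpha+\beta)\epsilon)$ rounds of queries recover a $(1-\epsilon)\alpha/(\alpha+\beta)$ fraction of the omniscient optimum with high probability.

We prove that \emph{two} rounds suffice, under the same hypothesis and with the same factor and success probability.
The queried elements are covered by a number of feasible sets that does not depend on the size of the instance.
For matroid and knapsack constraints, the same two-round strategy attains the factor $1-1/\e-\epsilon$, which is optimal as $p\to0$.
The second round cannot be removed: on matroids of rank $r$, where two rounds need $O(r)$ queries to approach $1-1/\e$, one round needs $2^{\Omega(r)}$ queries.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

\subsection{Background and Motivation}

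An instance of \emph{stochastic monotone submodular maximization with queries}~\cite{MY} consists of a finite set $E$, a normalized monotone submodular function $f\colon 2^E\to\mathbb{R}_{\ge0}$, a feasible domain $\D\subseteq2^E$, and a number $p\in(0,1)$.
A hidden set $A$ of \emph{active} elements contains each element independently with probability $p$, and a \emph{query} to $e$ tells us whether $e\in A$.
For $B\subseteq E$, write
\[
\opt(B)=\max_{X\in\D}f(X\cap B).
\]
A strategy that queries the set $Q$ has \emph{approximation factor} $c$ if $\opt(A\cap Q)\ge c\cdot\opt(A)$.
Its \emph{degree of adaptivity} is the number of rounds of simultaneous queries.
We say that it has \emph{size} $D$ if $Q$ is always covered by $D$ feasible sets.
We are interested in strategies whose size is independent of $|E|$ and of the values of $f$.
Strategies may call an \emph{$\eta$-approximation oracle}, which, given $B\subseteq E$, returns a subset $Z(B)\subseteq B$ of a feasible set with $f(Z(B))\ge\eta\cdot\opt(B)$.
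When running time is ignored, $\eta=1$.

Maehara and Yamaguchi~\cite{MY} found a general condition under which good strategies exist.
Let $X,Y\in\D$, and let $R$ contain each element of $Y\setminus X$ independently with probability $p$.
An \emph{$(\alpha,\beta)$-uniform exchange map} produces from $R$, possibly at random, sets $S\subseteq R$ and $T\subseteq X\setminus Y$ such that
\[
(X\cup S)\setminus T\in\D,\qquad
\P(y\in S)\ge\alpha\quad(y\in Y\setminus X),\qquad
\P(x\in T)\le\beta\quad(x\in X\setminus Y).
\]
Here $0<\alpha\le p$, and $\D$ \emph{admits} such a map if one exists for every pair $X,Y$.
Throughout, we put $\kappa=\alpha+\beta$ for a submodular objective and $\kappa=\max\{\alpha,\beta\}$ for a linear one.
The main result of~\cite{MY} (Lemmas~1.1 and~1.2 there) is a strategy with approximation factor $(1-\epsilon)\alpha\eta/\kappa$ and success probability $1-\delta$, whose size and degree of adaptivity are both
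\begin{align}
\label{eq:MY}
\Theta\left(\frac{\log(1/\min\{\delta,\epsilon\})}{\alpha\kappa\eta\epsilon}\right).
\end{align}

Dughmi, Kalayci, and Patel~\cite{DKP} later studied one-round strategies.
Using contention resolution, they obtained the factors $(1-1/\e)^2$ for a matroid and $(1-1/\e)/(k+1)$ for an intersection of $k$ matroids.
These hold in expectation and use $r/p$ queries on average, where $r$ is the largest cardinality of a feasible set.
They also proved that one-round strategies of instance-independent degree cannot beat $1-1/\e$, even on uniform matroids.
Their factors are smaller than the factors $1/2$ and $1/(k+1)$ of~\cite{MY}, while the number of rounds in \eqref{eq:MY} grows without bound as $p$, $\epsilon$, or $\delta$ decreases.
This leaves the following question.

\begin{problem}
\label{prob}
How many rounds are needed to attain the factor of~\cite{MY}? How many are needed to attain the best possible factor?
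\end{problem}

\subsection{Our Contribution}

We show that two rounds suffice in the full generality of~\cite{MY}.
For matroids, the answer to the second question in Problem~\ref{prob} is exactly two.

\subsubsection{First Attempt: Peeling}

We begin by isolating what an exchange argument needs from a strategy.
For $v>0$ and $K\subseteq E$, a \emph{$v$-flower with center $K$} is a sequence of feasible sets $Y_1,\dots,Y_n$ such that $f(Y_i)\ge v$ for all $i$ and the sets $Y_i\setminus K$ are pairwise disjoint.
Call every element of $K$ \emph{available}, and make every other element available independently with probability $p$.
Let $V$ be the set of available elements of $Y_1\cup\dots\cup Y_n$.
We say that the instance is \emph{$(c,n)$-mergeable} if
\[
\P(\opt(V)\ge cv)\ge 1/2
\]
for every $v>0$ and every $v$-flower of length $n$.
In our applications, $K$ is the set of elements known to be active, and the sets $Y_i\setminus K$ have not been queried.
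A uniform exchange map makes the instance mergeable (Lemma~\ref{lem:exchange}), so it remains to find a flower of large value.

A natural way is to \emph{peel}: choose a good solution, delete its unqueried elements, and repeat.
This fails when the deleted elements are irreplaceable.
We can query them and start again, but their states may make other elements irreplaceable, and so on.
This approach leads to $O(1/\epsilon)$ rounds.

\subsubsection{Our Contribution: Two Rounds via Noise}

We break this chain by discarding a small random part of what we have learned.
The first round queries the elements that good solutions use often.
Any other element is used only on a rare set of realizations.
The observed states may make that rare event likely.
However, rare events in a product space are unstable under noise.
Hence solutions computed from independently perturbed copies of the observation are almost disjoint outside the queried set, and they can be trimmed to a flower.

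The strategy is Algorithm~\ref{alg}.
A \emph{$q$-sample} of a set contains each of its elements independently with probability $q$, and all samples in the algorithm are drawn independently.

\begin{algorithm}[tb]
\caption{Two-Round Query Strategy}
\label{alg}
\begin{algorithmic}[1]
\State Draw $p'$-samples $B_1,\dots,B_M$ of $E$, where $p'=(1-\epsilon)p$.
\State \textbf{Round 1:} query $H=Z(B_1)\cup\dots\cup Z(B_M)$, and let $K=A\cap H$.
\For{$i=1,\dots,N$}
\State Let $A_i$ be the union of $K$ and a $p$-sample of $E\setminus H$.
\State Let $A_i'$ be a $(1-\epsilon)$-sample of $A_i$.
\EndFor
\State \textbf{Round 2:} query $Z(A_1')\cup\dots\cup Z(A_N')$.
\end{algorithmic}
\end{algorithm}

We have two main lemmas, one for Algorithm~\ref{alg} and one for peeling.

\begin{lemma}[Two Rounds]
\label{lem:two}
Let the instance be $(c,n)$-mergeable, and let $\epsilon,\delta\in(0,1/4)$. Put
\[
n'=n\left\lceil\log_2\frac1\delta\right\rceil,\quad
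\gamma=\frac{\epsilon}{2+\ln(1/(\epsilon p))},\quad
N=\left\lceil\frac{16n'}{\delta}\right\rceil,\quad
M=\left\lceil\frac1{p'}\left(\frac{289\,n'p}{\epsilon\delta^3}\right)^{1/\gamma}\right\rceil.
\]
Then Algorithm~\ref{alg} has approximation factor $(1-3\epsilon)c\eta$ with probability at least $1-4\delta$.
\end{lemma}

\begin{lemma}[More Rounds, Fewer Queries]
\label{lem:peel}
Let the instance be $(c,n)$-mergeable, let $J$ be a positive integer, and let $\delta\in(0,1)$.
There is a $J$-round strategy of size $Jn\lceil\log_2(J/\delta)\rceil$ that has approximation factor $c\eta/(1+c\eta/J)$ with probability at least $1-\delta$.
\end{lemma}

They give the following improvement of the main result of~\cite{MY}.

\begin{theorem}
\label{thm:main}
Let $\D$ admit an $(\alpha,\beta)$-uniform exchange map, and let $\epsilon,\delta\in(0,1/4)$.
The approximation factor $(1-\epsilon)\alpha\eta/\kappa$ is attained with probability at least $1-\delta$ by
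\begin{itemize}
\item[(a)] a two-round strategy of size $(\epsilon p)^{-O(\epsilon^{-1}\log(p/(\alpha\epsilon\delta)))}$, and by
\item[(b)] a $\lceil2/\epsilon\rceil$-round strategy of size $O(\log(1/(\epsilon\delta))/(\alpha\epsilon^2))$.
\end{itemize}
\end{theorem}

For matroids and knapsacks, flowers can be merged with a smaller loss.

\begin{theorem}
\label{thm:optimal}
Let $\D$ be a matroid constraint or a knapsack constraint, and let $\epsilon,\delta\in(0,1/4)$.
There is a two-round strategy with approximation factor $(1-1/\e-\epsilon)\eta$ with probability at least $1-\delta$.
Its size depends only on $p,\epsilon,\delta$.
For matroids, the size is $(\epsilon p)^{-O(\epsilon^{-1}\log(1/(\epsilon\delta)))}$.
\end{theorem}

As $p\to0$, further rounds do not improve the constant $1-1/\e$ (see the remark at the end of Section~\ref{sec:lower}).
On the other hand, removing one round has an exponential cost.

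\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,p_0>0$ with the following property.
For every $p\le p_0$, there are transversal matroids of arbitrarily large rank $r$ and coverage functions $f$ such that every one-round strategy with at most $2^{c_0r}$ queries satisfies
\[
\opt(A\cap Q)\le(1-1/\e-c_0)f(E)\qquad\text{and}\qquad\opt(A)=f(E)
\]
with probability $1-o(1)$ as $r\to\infty$.
\end{theorem}

Since both values lie in $[0,f(E)]$, this also rules out a guarantee in expectation.

\begin{table}[tb]
\centering\small
\begin{tabular}{c|cc|c|c}
\toprule
& \multicolumn{2}{c|}{\cite{MY}} & \cite{DKP} & This paper\\
Constraint & Factor & Rounds & (one round) & (two rounds)\\
\midrule
Uniform exchange map & $\alpha/(\alpha+\beta)$ & \eqref{eq:MY} & & $\alpha/(\alpha+\beta)$\\
$k$-Exchange ($k\ge2$) & $1/k$ & $(2/p)^{O(1/\epsilon)}$ & & $1/k$\\
$k$-Intersection & $1/(k+1)$ & $\tilde O(1/(p^2\epsilon))$ & $(1-1/\e)/(k+1)$ & $1/(k+1)$\\
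Matroid & $1/2$ & $\tilde O(1/(p^2\epsilon))$ & $(1-1/\e)^2$ & $1-1/\e$\\
Knapsack & $1/6$ & $\tilde O(1/(p^2\epsilon))$ & & $1-1/\e$\\
\bottomrule
\end{tabular}
\caption{Submodular objectives with $\eta=1$ and $\delta=\epsilon$; factors $1-\epsilon$ are omitted. More generally, \cite{DKP} obtains $1-1/\e$ times the balance ratio of a monotone contention resolution scheme.}
\label{tab}
\end{table}

Table~\ref{tab} compares these results with the earlier ones.
The price of two rounds is the size.
When $\alpha=p$ and $\epsilon,\delta$ are fixed, the size in Theorem~\ref{thm:main}(a) is polynomial in $1/p$, but it is larger than \eqref{eq:MY}.
Part (b) improves the dependence of \eqref{eq:MY} on $\alpha,\beta,\eta$ in both rounds and size, at the cost of one more factor $1/\epsilon$ in the size.
Theorem~\ref{thm:lower} concerns the factor $1-1/\e$; we do not know whether the smaller factor $\alpha/\kappa$ is always attainable in one round.
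All factors measure the query set, as in the problem definition of~\cite{MY}.
Extracting a solution with the oracle loses another factor $\eta$.

\subsection{Other Related Work}

The query model originates in the stochastic matching problem of Blum et al.~\cite{Blum}, and it was extended to packing integer programs in~\cite{YM}.
For \emph{linear} objectives, one round gives the factor $1-\epsilon$ for matchings~\cite{BDH,Beh,DGY}, matroids~\cite{DKP}, and knapsacks~\cite{DKL}.
We claim no improvement in those cases.
Theorem~\ref{thm:lower} shows that submodular objectives behave differently.

Peeling was used for one-round strategies in~\cite{Blum,DKP}.
The first round of Algorithm~\ref{alg}, and the distinction between frequently and rarely used elements, come from Behnezhad et al.~\cite{BFHR}.
The instability of rare events is the small-set expansion phenomenon from the analysis of Boolean functions~\cite{OD}.
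Our matroid argument adapts the Poisson swap process of Ganz Rozenman et al.~\cite{GKSS}, which is related to the non-oblivious local search of Filmus and Ward~\cite{FW}.

In stochastic probing~\cite{ASW}, active queried elements must be selected, and the benchmark is the best policy.
In the adaptive complexity model~\cite{BS}, one counts rounds of evaluations of $f$.
Here the benchmark is omniscient, and evaluations of $f$ are free.

\section{Preliminaries}

We write $f(S\mid X)=f(X\cup S)-f(X)$.
If $f$ is normalized, monotone, and submodular, then so are $f(\cdot\mid X)$ and $\min\{f,v\}$ for $v\ge0$.
We take the oracle $Z$ to be deterministic.
A randomized oracle can be amplified until, with high probability, a single seed works on all $2^{|E|}$ inputs.

We may assume that $\D$ is closed under taking subsets.
Passing to the closure does not change $\opt$, and it preserves exchange maps, as follows.
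Let $X'\subseteq X\in\D$ and $Y'\subseteq Y\in\D$, and let $R'$ be a $p$-sample of $Y'\setminus X'$.
Extend $R'\setminus X$ to a $p$-sample of $Y\setminus X$ with extra coins, and let $S,T$ be given by the map for $X,Y$.
Then $S'=(S\cap Y')\cup(R'\cap X)$ and $T'=T\cap X'$ form an $(\alpha,\beta)$-uniform exchange map for $X',Y'$.

\begin{lemma}[{\cite[Lemma~3.3]{MY}}]
\label{lem:sample}
Let $g$ be normalized, monotone, and submodular.
If a random set $S\subseteq Y$ contains each element of $Y$ with probability at least $q$, not necessarily independently, then $\E[g(S)]\ge q\,g(Y)$.
\end{lemma}

We use two standard concentration bounds~\cite{BLM}.
A sum of independent Bernoulli variables with mean $\mu$ is at most $\mu/2$ with probability at most $\e^{-\mu/8}$, and is at least $2\mu$ with probability at most $\e^{-\mu/3}$ (Chernoff).
A function of $n$ independent variables, each of which can change it by at most $b$, deviates from its mean by $t$ or more with probability at most $2\e^{-2t^2/(nb^2)}$ (McDiarmid).

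\begin{lemma}[Small-Set Expansion]
\label{lem:sse}
Let $\epsilon\in(0,1)$, $0<\lambda\le\min\{p',1-p'\}$, and $\gamma=\epsilon/(2+\ln(1/\lambda))$.
Let $B,B'$ be $p'$-samples of a finite set such that the pairs $(1[e\in B],1[e\in B'])$ are independent over $e$ and each pair has correlation $\rho_e\in[0,1-\epsilon]$.
Then every family $\mathcal S$ of subsets satisfies
\[
\P(B\in\mathcal S,\ B'\in\mathcal S)\le\P(B\in\mathcal S)^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the indicator of $\mathcal S$, with $p'$-biased Fourier coefficients $\hat\varphi(U)$.
The left-hand side equals
\[
\sum_U\hat\varphi(U)^2\prod_{e\in U}\rho_e\le\sum_U(1-\epsilon)^{|U|}\hat\varphi(U)^2=\|T_{\sqrt{1-\epsilon}}\,\varphi\|_2^2,
\]
where $T_\rho$ is the noise operator.
The General Hypercontractivity Theorem~\cite[Chapter~10]{OD} states that $\|T_\rho\varphi\|_2\le\|\varphi\|_{q/(q-1)}$ whenever $q>2$ and $0\le\rho\le\lambda^{1/2-1/q}/\sqrt{q-1}$.
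Take $q=2/(1-\gamma)$.
The condition holds for $\rho=\sqrt{1-\epsilon}$ because
\[
\frac{\lambda^{1-2/q}}{q-1}=\frac{1-\gamma}{1+\gamma}\,\lambda^\gamma\ge(1-2\gamma)\left(1-\gamma\ln\frac1\lambda\right)\ge1-\epsilon.
\]
Finally, $\|\varphi\|_{q/(q-1)}^2=\P(B\in\mathcal S)^{1+\gamma}$.
\end{proof}

\section{Proof of Main Lemmas}

Disjoint subsequences of a flower have independent sets of available elements.
Hence, in a $(c,n)$-mergeable instance,
\begin{align}
\label{eq:amplify}
\text{every $v$-flower of length $n\lceil\log_2(1/\delta)\rceil$ satisfies }\ \P(\opt(V)\ge cv)\ge1-\delta.
\end{align}

\subsection{Two-Round Case}

We use the parameters of Lemma~\ref{lem:two} and write $Z_i=Z(A_i')$.
We first show that many of the sets $Z_i$ have a large value.
Let $v_0$ be the largest number with $\P(\opt(A)\ge v_0\mid H,K)\ge\delta$.
It exists because $\opt(A)$ takes finitely many values, and its maximality gives
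\begin{align}
\label{eq:quantile}
\P(\opt(A)>v_0)\le\delta.
\end{align}
Call an index $i$ \emph{good} if $f(Z_i)\ge(1-2\epsilon)\eta v_0$.

\begin{lemma}
\label{lem:good}
With probability at least $1-\delta$, at least $2n'$ indices are good.
\end{lemma}

\begin{proof}
Condition on $H$ and $K$.
Then $A_i$ has the same distribution as $A$, so $\opt(A_i)\ge v_0$ with probability at least $\delta$.
Given $A_i$, let $O\subseteq A_i$ be an optimal solution.
The variable $f(O)-f(O\cap A_i')$ is nonnegative, and its mean is at most $\epsilon f(O)$ by Lemma~\ref{lem:sample}.
By Markov's inequality, $\opt(A_i')\ge(1-2\epsilon)\opt(A_i)$ with probability at least $1/2$.
Thus the indices are good independently, each with probability at least $\delta/2$.
The expected number of good indices is at least $8n'$, so the Chernoff bound gives failure probability at most $\e^{-n'}\le\delta$.
\end{proof}

Next we measure how much the sets $Z_i$ overlap outside $H$.
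Fix a linear order on $E$. For $B\subseteq E$, define
\[
w_e(B)=\frac{f(\{e\}\mid\{e'\in Z(B):e'<e\})}{f(Z(B))}
\]
if $e\in Z(B)$ and $f(Z(B))>0$, and $w_e(B)=0$ otherwise.
Then $\sum_ew_e(B)\le1$, and submodularity gives
\begin{align}
\label{eq:trim}
f(Z(B)\setminus T)\ge\Bigl(1-\sum_{e\in T}w_e(B)\Bigr)f(Z(B))\qquad(T\subseteq E).
\end{align}
For $i\ne j$, put
\[
\Gamma_{ij}=\sum_{e\notin H}\min\{w_e(A_i'),w_e(A_j')\}.
\]

\begin{lemma}
\label{lem:overlap}
For $i\neq j$, we have $\E[\Gamma_{ij}]\le p\,(Mp')^{-\gamma}$.
\end{lemma}

\begin{proof}
Condition on $H$, but not on $K$.
Since $H$ is independent of $A$, both $A_i'$ and $A_j'$ are $p'$-samples of $E$, and their pairs of indicators are independent over the elements.
The correlation of a pair is $0$ outside $H$. On $H$, it is
\[
\frac{p(1-\epsilon)^2-p'^2}{p'(1-p')}=(1-\epsilon)\frac{1-p}{1-p'}\in[0,1-\epsilon].
\]

Let $B$ be a $p'$-sample of $E$, and put $q_e=\P(e\in Z(B))$.
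Fix $e\notin H$ and $t>0$, and let $\mu_t=\P(w_e(B)>t)\le q_e$.
The event $w_e(B)>t$ says that $e\in B$ and that $B\setminus\{e\}$ lies in a certain family of measure $\mu_t/p'$.
We apply Lemma~\ref{lem:sse} on $E\setminus\{e\}$, with $\lambda=\epsilon p\le\min\{p',1-p'\}$, and obtain
\[
\P\bigl(w_e(A_i')>t,\ w_e(A_j')>t\bigm|H\bigr)\le p'^2(\mu_t/p')^{1+\gamma}\le p\,(q_e/p')^\gamma\mu_t.
\]
Integrating over $t$ gives
\[
\E\bigl[\min\{w_e(A_i'),w_e(A_j')\}\bigm|H\bigr]\le p\,(q_e/p')^\gamma\,\E[w_e(B)].
\]
Now we average over $H$.
We have $\P(e\notin H)=(1-q_e)^M\le\e^{-Mq_e}$, and $x^\gamma\e^{-x}\le1$ for $x\ge0$.
Therefore
\[
\E[\Gamma_{ij}]\le p\,(Mp')^{-\gamma}\sum_{e\in E}(Mq_e)^\gamma\e^{-Mq_e}\,\E[w_e(B)]\le p\,(Mp')^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Call $i$ \emph{spoiled} if $\sum_{j\ne i}\Gamma_{ij}>\epsilon$.
By Lemma~\ref{lem:overlap}, Markov's inequality, and $N\le17n'/\delta$, the expected number of spoiled indices is at most
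\[
\frac{N^2p\,(Mp')^{-\gamma}}{\epsilon}\le\frac{289n'^2}{\delta^2}\cdot\frac{\delta^3}{289n'}=\delta n'.
\]
So at most $n'$ indices are spoiled with probability at least $1-\delta$.
By Lemma~\ref{lem:good}, with probability at least $1-2\delta$ there are $n'$ indices that are good and not spoiled.

For each $e\in\bigcup_iZ_i\setminus H$, choose an index $j$ maximizing $w_e(A_j')$ among those with $e\in Z_j$, and delete $e$ from all the other sets.
Let $Y_i$ be what remains of $Z_i$.
If $e$ is deleted from $Z_i$ in favor of $j$, then $w_e(A_i')$ is the term of $e$ in $\Gamma_{ij}$.
Thus \eqref{eq:trim} shows that every good unspoiled index satisfies
\[
f(Y_i)\ge(1-\epsilon)f(Z_i)\ge v:=(1-3\epsilon)\eta v_0.
\]
Moreover, $Y_i\cap H\subseteq K$, and the sets $Y_i\setminus H$ are pairwise disjoint.
If $v>0$, we have found a $v$-flower of length $n'$ with center $K$ inside $Q$.
It was constructed without reference to $A\setminus H$, so \eqref{eq:amplify} gives $\opt(A\cap Q)\ge cv$ with conditional probability at least $1-\delta$.
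If $v=0$, this inequality is trivial.
Together with \eqref{eq:quantile}, this proves the lemma.
\end{proof}

\subsection{Multi-Round Case}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
At the start of round $j$, let $K$ be the set of elements known to be active, and let $U$ be the set of unqueried elements.
For $i=1,\dots,n\lceil\log_2(J/\delta)\rceil$, put $Y_i=Z(K\cup U)$ and delete $Y_i$ from $U$.
Then query the set $Q_j$ of deleted elements.
Let $v_j=\min_if(Y_i)$.
If $v_j>0$, the sets $Y_i$ form a $v_j$-flower with center $K$.
By \eqref{eq:amplify} and a union bound, $\opt(A\cap Q)\ge c\max_jv_j$ with probability at least $1-\delta$.

Let $O\subseteq A$ be an optimal solution.
Throughout round $j$ we have $O\setminus Q_j\subseteq K\cup U$, so $v_j\ge\eta f(O\setminus Q_j)$.
Since the sets $Q_j$ are disjoint, submodularity gives
\[
\sum_{j=1}^J\bigl(f(O)-f(O\setminus Q_j)\bigr)
\le\sum_{j=1}^Jf\Bigl(O\cap Q_j\Bigm|O\cap\bigcup_{l<j}Q_l\Bigr)=f(O\cap Q)\le\opt(A\cap Q).
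\]
Taking the smallest term, we get $\opt(A\cap Q)\ge c\eta\,(\opt(A)-\opt(A\cap Q)/J)$, which rearranges to the claim.
\end{proof}

\section{Examples of Mergeable Instances}

\subsection{Uniform Exchange Map}

\begin{lemma}
\label{lem:exchange}
If $\D$ admits an $(\alpha,\beta)$-uniform exchange map, then the instance is $((1-\epsilon)\alpha/\kappa,\lceil6/(\epsilon\alpha)\rceil)$-mergeable for every $\epsilon\in(0,1)$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_n$ be a $v$-flower with $n=\lceil6/(\epsilon\alpha)\rceil$.
In the submodular case, let $g=\min\{f,v\}$.
In the linear case, obtain $g$ by capping each weight at $v$, and replace each $Y_i$ by a minimal subset of $g$-value at least $v$.
In both cases, $g\le f$ and $v\le g(Y_i)\le2v$.

One application of the exchange map to $X,Y\in\D$ satisfies
\begin{align}
\label{eq:drift}
\E[g((X\cup S)\setminus T)]-g(X)\ge\alpha g(Y)-\kappa g(X),
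\end{align}
as shown in \cite[Lemmas~3.1 and~3.5]{MY}.
Indeed, in the linear case the left-hand side is at least $\alpha g(Y\setminus X)-\beta g(X\setminus Y)$.
In the submodular case, $g((X\cup S)\setminus T)\ge g(X\setminus T)+g(S\mid X)$, and Lemma~\ref{lem:sample} applies to both terms.

Put $\tau=(1-\epsilon)\alpha v/\kappa\le v$ and $X_0=\emptyset$.
If $g(X_{i-1})\ge\tau$, let $X_i=X_{i-1}$.
Otherwise, obtain $X_i$ by applying the exchange map to $X_{i-1}$ and $Y_i$.
For $R$ we take the available elements of $Y_i\setminus K$ together with a fresh $p$-sample of $(Y_i\cap K)\setminus X_{i-1}$.
The set $Y_i\setminus K$ is disjoint from all earlier members of the flower, so, given the past, $R$ is a $p$-sample of $Y_i\setminus X_{i-1}$.

Each $X_i$ is a feasible subset of $V$ with $g(X_i)\le\tau+2v\le3v$.
By \eqref{eq:drift}, a step that starts below $\tau$ gains at least $\epsilon\alpha v$ in expectation.
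If $g(X_n)<\tau$, then every step started below $\tau$. Hence
\[
3v\ge\E[g(X_n)]\ge n\epsilon\alpha v\cdot\P(g(X_n)<\tau),
\]
and the last probability is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), apply Lemmas~\ref{lem:exchange} and~\ref{lem:two} with $\epsilon/4$ and $\delta/4$ in place of $\epsilon$ and $\delta$.
The size is $M+N$.
Its bound follows from $np=O(p/(\epsilon\alpha))$ and the identity $x^{1/\gamma}=(\e^2/(\epsilon p))^{(\ln x)/\epsilon}$.
For (b), apply Lemma~\ref{lem:exchange} with $\epsilon/2$ and Lemma~\ref{lem:peel} with $J=\lceil2/\epsilon\rceil$.
\end{proof}

An intersection of $k$ matroids admits a $(p,pk)$-uniform exchange map~\cite[Lemma~4.5]{MY}.
For $k\ge2$ and every positive integer $h$, a $k$-exchange system admits one with $\alpha=p^h/h$ and $\beta=(k-1+1/h)\alpha$~\cite[Lemma~4.1]{MY}.
This gives the following.

\begin{corollary}
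For a monotone submodular objective, two rounds give the factor $(1-\epsilon)\eta/(k+1)$ on $k$-intersection systems, and $(1-\epsilon)\eta/k$ on $k$-exchange systems with $k\ge2$, with probability at least $1-\delta$.
The size depends only on $p,\epsilon,\delta$.
\end{corollary}

\subsection{Matroid}

For the remaining examples, it is enough to bound an expectation.

\begin{lemma}
\label{lem:expect}
Let $0<\epsilon<c$.
If $\E[\min\{v,\opt(V)\}]\ge cv$ for every $v$-flower of length $n$, then the instance is $(c-\epsilon,n\lceil1/\epsilon\rceil)$-mergeable.
\end{lemma}

\begin{proof}
The hypothesis implies $\P(\opt(V)\ge(c-\epsilon)v)\ge\epsilon$.
Hence $\lceil1/\epsilon\rceil$ disjoint subsequences of length $n$ all fail with probability at most $1/\e$.
\end{proof}

\begin{lemma}
\label{lem:matroid}
Let $\D$ be the family of independent sets of a matroid, let $\epsilon\in(0,1)$, and let $n=\lceil\ln(1/\epsilon)/p\rceil$.
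Every $v$-flower of length $n$ satisfies $\E[\min\{v,\opt(V)\}]\ge(1-1/\e-\epsilon)v$.
\end{lemma}

\begin{proof}
We run a swap process in the manner of~\cite{GKSS}, with the flower as the source of new elements.
For $X,Y\in\D$, there are pairwise disjoint sets $T_y\subseteq X\setminus Y$ $(y\in Y\setminus X)$ with $|T_y|\le1$ and $(X\cup\{y\})\setminus T_y\in\D$.
This is Brualdi's exchange theorem~\cite{Bru}, applied in a truncation after augmenting the smaller set from the larger one.
Fix such sets for every pair $X,Y$.

Give each pair $(i,y)$ with $y\in Y_i$ an independent Poisson clock of intensity $1/(n\theta)$ at time $\theta\in[\epsilon,1]$.
An element outside $K$ has at most one clock, which rings with probability at most $\ln(1/\epsilon)/n\le p$.
So we can couple the clocks with $V$ in such a way that every element whose clock rings is available.
Start with $X_\epsilon=\emptyset$.
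When $(i,y)$ rings and $y$ is not in the current set $X$, replace $X$ by $(X\cup\{y\})\setminus T_y$, where $T_y$ belongs to the pair $X,Y_i$.
Then $X_1$ is an independent subset of $V$.

Let $g=\min\{f,v\}$, and let $G$ be its multilinear extension.
That is, $G(z)=\E[g(R)]$, where $R$ contains each $e$ independently with probability $z_e$.
Write $\partial_e\ge0$ for the partial derivatives of $G$ at $\theta1_X$.
By multilinearity and submodularity, the swap for $y$ changes $G(\theta1_X)$ by at least $\theta(\partial_y-\sum_{x\in T_y}\partial_x)$.
The sum of these changes over $y\in Y_i\setminus X$ is at least $\theta(\sum_{y\in Y_i}\partial_y-\sum_{x\in X}\partial_x)$.
Submodularity and monotonicity also give
\[
\sum_{y\in Y_i}\partial_y\ge g(Y_i)-G(\theta1_X)=v-G(\theta1_X).
\]
Put $\phi(\theta)=\E[G(\theta1_{X_\theta})]$.
The forward equation of this finite-state Markov chain yields
\[
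\phi'(\theta)\ge\E\Biggl[\sum_{x\in X_\theta}\partial_x+\frac1n\sum_{i=1}^n\Bigl(\sum_{y\in Y_i}\partial_y-\sum_{x\in X_\theta}\partial_x\Bigr)\Biggr]\ge v-\phi(\theta).
\]
Therefore $\E[g(X_1)]=\phi(1)\ge(1-\e^{-(1-\epsilon)})v\ge(1-1/\e-\epsilon)v$.
\end{proof}

\subsection{Knapsack Constraint}

Let $\D=\{X\subseteq E:s(X)\le1\}$, where $s(X)=\sum_{e\in X}s_e$ and all sizes $s_e$ are positive.

\begin{lemma}
\label{lem:knapsack}
Let $1/\epsilon\ge10$ be an integer.
There is $n=(2/p)^{O(\epsilon^{-4})}$ such that every $v$-flower of length $n$ satisfies $\E[\min\{v,\opt(V)\}]\ge(1-1/\e-5\epsilon)v$.
\end{lemma}

\begin{proof}
Put $g=\min\{f,v\}$ and
\[
L=\epsilon^{-4},\qquad m=\lceil1/(\epsilon p)\rceil,\qquad\ell=1/\epsilon+1,\qquad n=\lceil2m^2\ell/p^L\rceil.
\]
We first separate the valuable items from the small ones, as is usual for knapsack constraints~\cite{KST}.
Let the \emph{core} $C_i$ consist of the first $L$ elements of $Y_i$ in the greedy order for $g$, or all of $Y_i$ if $|Y_i|\le L$.
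Every other element of $Y_i$ has marginal value at most $v/L$ with respect to $C_i$.
Let $b_i=1-s(C_i)$ and $S_i=\{e\in Y_i\setminus C_i:s_e\le\epsilon^3b_i\}$.
At most $\epsilon^{-3}$ elements of $Y_i$ lie outside $C_i\cup S_i$, so
\[
g(C_i\cup S_i)\ge(1-\epsilon)v,\qquad s(S_i)\le b_i.
\]

Reveal the availability of the cores. This reveals nothing about the sets $S_i\setminus K$.
The cores are entirely available independently, each with probability at least $p^L$.
So, with probability at least $1-\e^{-m^2\ell/4}\ge1-\epsilon$, this happens for at least $m^2\ell$ indices.
Fix such an outcome and keep only these indices.
It suffices to show that the conditional expectation is at least $(1-1/\e-4\epsilon)v$.

If some $b_i=0$, then $S_i=\emptyset$ and $C_i$ itself suffices.
Otherwise, group the indices by $\lfloor\log_{1+\epsilon}b_i\rfloor$.
Either some group has $m$ indices, or there are at least $m\ell$ nonempty groups.
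In the latter case, take one index from every $\ell$-th nonempty group, and note that $(1+\epsilon)^{\ell-1}\ge2$.
After renumbering, we are in one of the following cases.

\paragraph{Case 1: $b\le b_i\le(1+\epsilon)b$ for $i=1,\dots,m$ and some $b>0$.}
Let $q=(1-2\epsilon)/m\le p$.
By subsampling available elements, we obtain independent $q$-samples $R_i$ of $S_i$ that lie in $V$.
Put $R=\bigcup_iR_i$.
The sum $\sum_is(R_i)$ has mean at most $(1-\epsilon)b$ and consists of independent terms bounded by $\epsilon^3(1+\epsilon)b$, so its variance is at most $\epsilon^3b^2$.
By Chebyshev's inequality, $s(R)\le b$ with probability at least $1-\epsilon$.
In that event, $R\cup C_i$ is feasible for every $i\le m$.

To bound the value, we use the usual correlation gap argument (cf.~\cite{CCPV}).
Let $I$ be a $(1/m)$-sample of $\{1,\dots,m\}$.
Put $W_i=R_i\cup C_i$ for $i\in I$ and $W_i=R_i$ otherwise, and let $a_i=\E[g(W_1\cup\dots\cup W_i)]$.
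The sets $W_i$ are independent, so Lemma~\ref{lem:sample} gives $a_i-a_{i-1}\ge q((1-\epsilon)v-a_{i-1})$. Hence
\[
a_m\ge(1-\e^{-(1-2\epsilon)})(1-\epsilon)v\ge(1-1/\e-3\epsilon)v.
\]
For fixed $R$, submodularity gives
\[
\E_I\Bigl[g\Bigl(R\cup\bigcup_{i\in I}C_i\Bigr)\Bigr]\le g(R)+\frac1m\sum_{i=1}^mg(C_i\mid R)\le\max_{i\le m}g(R\cup C_i).
\]
So the maximum has expectation at least $a_m$.
Since $g\le v$, discarding the event $s(R)>b$ costs at most $\epsilon v$.

\paragraph{Case 2: $b_{i+1}\le b_i/2$ for $i=1,\dots,m-1$.}
Let $R_i=S_i\cap V$ and $U_i=R_{i+1}\cup\dots\cup R_m$.
Then $s(U_i)\le b_i$, so $C_i\cup U_i$ is feasible.
The terms $g(R_i\mid U_i)$ telescope to at most $v$, so some $i$ has $\E[g(R_i\mid U_i)]\le v/m$.
Since $R_i$ is independent of $U_i$, Lemma~\ref{lem:sample} gives $\E[g(S_i\mid U_i)]\le v/(pm)\le\epsilon v$.
Consequently,
\[
\E[g(C_i\cup U_i)]\ge g(C_i\cup S_i)-\E[g(S_i\mid U_i)]\ge(1-2\epsilon)v.\qedhere
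\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Combine Lemma~\ref{lem:matroid} or Lemma~\ref{lem:knapsack} with Lemmas~\ref{lem:expect} and~\ref{lem:two}, scaling $\epsilon$ and $\delta$ by constant factors.
For matroids, the resulting flower length $n$ satisfies $np=O(\epsilon^{-1}\log(1/\epsilon))$, which gives the stated size.
\end{proof}

\section{Lower Bound for One Round}
\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.
The instance has a local part and a global part.
The omniscient solution covers a set $C$ with local elements and covers the complement of $C$ with a block of global elements.
Global elements taken from many different blocks cover only about a $1-1/\e$ fraction, as in Feige's partition systems~\cite{Fei}.

A strategy has two effects to balance.
It loses in the local part, where it cannot avoid overlaps that the omniscient solution avoids.
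It gains if its global elements avoid what it covers locally.
In one round, the global elements must be chosen before the local states are known, and we show that the gain is then smaller than the loss.

\subsection{Construction}

Let $d=10^4$.
We choose a large integer constant $\lambda$, then a small constant $p_0$, and finally let $n\to\infty$.
The notation $O(\cdot)$ hides constants independent of $\lambda$, $p$, and $n$.
The constants in $\e^{-\Omega(n)}$ may depend on $\lambda$ and $p_0$, but not on $p\le p_0$.

There is a constant $\nu>0$ such that, for arbitrarily large $n$, some simple $d$-regular graph on $n$ vertices has the following property:
\begin{align}
\label{eq:sparse}
\text{every set of $t\le\nu n$ vertices spans at most $1.01t$ edges.}
\end{align}
Indeed, in almost every $d$-regular graph, all sufficiently small linear-size sets have edge expansion at least $d-2.02$~\cite[Section~4.6]{HLW}.
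Fix such a graph.
A \emph{wedge} is a pair of edges with a common endpoint.
Let $I$ be a finite set of \emph{labels}, whose size is chosen below.

\paragraph{Local elements.}
We define a finite measure space $(U,\mu)$.
Each vertex owns $\lambda^3$ \emph{points} of measure $2d$ each.
Each wedge owns a copy of the \emph{cube} $\{0,1\}^I$, with the uniform measure of total mass $1$.
Thus $\mu(U)=un$, where $u=2d\lambda^3+\binom d2$.

For each point, there are $\lfloor1/(\lambda^2p)\rfloor$ \emph{vertex elements}, each covering only that point.
For each edge $j$ and label $i$, there is an \emph{edge element} $(j,i)$.
In the cube of a wedge $\{j,j'\}$, ordered arbitrarily, $(j,i)$ covers the half where coordinate $i$ is $0$, and $(j',i)$ covers the other half.
So an edge element covers measure $d-1$ in total.
Elements on the two edges of a wedge cover measure $1$ of its cube if their labels agree, and $3/4$ otherwise.
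We take $I$ so large that, with probability at least $1-1/n$, all elements of some label are active.

\paragraph{Open vertices and edges.}
A point is \emph{live} if one of its elements is active.
For small $p_0$, this has probability between $\lambda^{-2}/2$ and $\lambda^{-2}$.
The number $h_x$ of live points of a vertex $x$ is thus binomial with variance at least $\lambda/4$, and it takes each value with probability $O(\lambda^{-1/2})$.
Let $\rho\le\lambda^3$ be the least integer with $\P(h_x\le\rho)\ge1/100$.

A vertex $x$ is \emph{open} if $h_x\le\rho$, \emph{borderline} if $\rho<h_x<\rho+d$, and \emph{full} otherwise.
An edge is \emph{open} if both of its endpoints are open.
Let $n_0$, $n_1$, and $m_0$ be the numbers of open vertices, borderline vertices, and open edges, respectively. Put
\[
T=\sum_x\min\{h_x,\rho\}+\Bigl(\frac{dn}2-m_0\Bigr),\qquad W=2dT+(d-1)m_0.
\]
The sets of live points of the vertices are independent.
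Changing one of them changes each quantity above by at most a constant depending on $\lambda$.
By McDiarmid's inequality, with probability $1-\e^{-\Omega(n)}$,
\begin{align}
\label{eq:typical}
\Bigl|n_0-\frac n{100}\Bigr|+\Bigl|m_0-\frac n2\Bigr|+n_1+|W-\E[W]|=O(\lambda^{-1/2})\,n,\qquad\sum_xh_x\le2\lambda n.
\end{align}

\paragraph{Global elements and the objective.}
A set $C\subseteq U$ is \emph{admissible} if $\mu(C)\ge\E[W]-n/4$, it contains at most $2\lambda n$ points, and its part in the cubes has measure at most $dn$.
For each admissible $C$, we create many disjoint \emph{blocks of type $C$}, each consisting of $n$ \emph{global elements}.
We take so many that, for each given $C$, some block of type $C$ is entirely active with probability at least $1-1/n$.
Write $C_B$ for the type of a block $B$, and $P(X)\subseteq U$ for the set covered by the vertex and edge elements of $X$. Define
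\begin{align}
\label{eq:f}
f(X)=\mu(U)-\int_{U\setminus P(X)}\prod_B\Bigl(1-1[z\notin C_B]\frac{|X\cap B|}n\Bigr)\,d\mu(z).
\end{align}
This is a weighted coverage function.
To see this, attach to $z\in U$ an independent uniform coordinate $t_B\in\{1,\dots,n\}$ for each block $B$, and let the $t$-th element of $B$ cover the event that $z\notin C_B$ and $t_B=t$.

\paragraph{The matroid.}
There are $\rho$ private slots for each vertex, one slot for each edge, and $n$ global slots.
A vertex element of $x$ may use a private slot of $x$ or the slot of an edge at $x$.
An edge element $(j,i)$ may use only the slot of $j$.
A global element may use any global slot.
A set is feasible if its elements can be assigned to distinct slots.
This is a transversal matroid, and its rank satisfies $n\le r\le(\lambda^3+d/2+1)n$.

\subsection{Analysis}

\begin{lemma}
\label{lem:omni}
With probability $1-o(1)$, we have $\opt(A)=\mu(U)=f(E)$.
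\end{lemma}

\begin{proof}
Assume \eqref{eq:typical}, and assume that all elements of a label $i^*$ are active.
At each vertex $x$, cover $\min\{h_x,\rho\}$ live points using private slots.
For each edge with a full endpoint, use its slot to cover one more live point of that endpoint.
On each open edge $j$, select $(j,i^*)$.
Only edges with a borderline endpoint can remain unused.
So, for large $\lambda$, the covered set $C^*$ satisfies
\[
\mu(C^*)\ge W-2d^2n_1\ge\E[W]-n/4.
\]
It contains at most $2\lambda n$ points, and its part in the cubes has measure $(d-1)m_0\le dn$.
Hence $C^*$ is admissible.
It is independent of the states of the global elements, so with probability at least $1-1/n$ some block of type $C^*$ is entirely active.
Adding this block makes the integral in \eqref{eq:f} vanish.
\end{proof}

Now consider a one-round strategy.
Its query set is independent of $A$, so we may fix $Q$ with $|Q|\le2^{c_0r}$.
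Let $\mathcal C$ consist of the types of the blocks that meet $Q$, together with one fixed admissible set $C_0$.
Let $\Lambda\subseteq U$ be the union of the live points and of the cubes of all wedges that contain an open edge.

\begin{lemma}
\label{lem:events}
If $p_0$ and then $c_0$ are small enough, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(1)] Every $C\in\mathcal C$ satisfies $\mu(C\cap\Lambda)\le(2+O(\lambda^{-1/2}))n$.
\item[(2)] For every label $i$ that occurs in $Q$, the edges $j$ with $(j,i)\in A$ form components of at most $\nu n$ vertices.
\item[(3)] Every block that meets $Q$ has at most $2p_0n$ active elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed admissible $C$,
\[
\E[\mu(C\cap\Lambda)]\le2d\cdot2\lambda n\cdot\lambda^{-2}+dn\cdot2\Bigl(\frac1{100}+O(\lambda^{-1/2})\Bigr)^2=(2+O(\lambda^{-1/2}))n.
\]
By McDiarmid's inequality, (1) fails for this $C$ with probability $\e^{-\Omega(n)}$.

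The graph has at most $nd^{2(t-1)}$ subtrees on $t$ vertices, because each is traced by a walk of length $2(t-1)$.
Take $t=\lceil\nu n\rceil$ and $p_0\le1/(2d^2)$.
Then (2) fails for a fixed label with probability at most $n2^{-(t-1)}$.

By the Chernoff bound, (3) fails for a fixed block with probability at most $\e^{-p_0n/3}$.

There are at most $3|Q|+1$ events in total, and $r/n$ is bounded.
A union bound finishes the proof for small $c_0$.
\end{proof}

\begin{lemma}
\label{lem:local}
Assume \eqref{eq:typical} and the conclusions of Lemma~\ref{lem:events}, and let $\lambda$ be large enough.
For every feasible $X\subseteq A\cap Q$ and every $C\in\mathcal C$, the set $P=P(X)$ satisfies
\[
\mu(P)+\mu(P\cap C)\le\mu(C)-n/2.
\]
\end{lemma}

\begin{proof}
Write $P=P_1\cup P_2\cup P_3$, where $P_1$ is covered by the vertex elements of $X$, $P_2$ by its edge elements on open edges, and $P_3$ by its other edge elements.
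Since $P_1\cup P_2\subseteq\Lambda$,
\begin{align}
\label{eq:split}
\mu(P)+\mu(P\cap C)\le\bigl(\mu(P_1)+2\mu(P_3)\bigr)+\mu(P_2)+\mu(C\cap\Lambda).
\end{align}

An open vertex $x$ has at most $h_x$ points in $P_1$.
The elements of non-open vertices and the edge elements on non-open edges can use only private slots of non-open vertices and slots of non-open edges.
Hence the number of points in $P_1$ plus the number of edge elements of $X$ on non-open edges is at most $T$.
This gives $\mu(P_1)+2\mu(P_3)\le2dT$.

Let $F$ be the set of open edges that carry an edge element of $X$.
Each carries exactly one, so each has a label.
Consider a connected component of the edges of $F$ with a given label.
By Lemma~\ref{lem:events}(2) and \eqref{eq:sparse}, if it has $t$ vertices, then it has at most $1.01t$ edges.
If it is a tree, root it and assign each edge to its lower endpoint.
Otherwise, it has a connected spanning subgraph with $t$ edges, and we assign these edges bijectively to incident vertices.
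Doing so for all labels and components assigns at least $0.99|F|$ edges, all to open vertices.

The $o_x$ edges assigned to a vertex $x$ have distinct labels.
Every integer $o$ satisfies $\binom o2\ge50o-1275$, since $(o-50)(o-51)\ge0$.
So at least $\sum_x\binom{o_x}2\ge49.5|F|-1275n_0$ wedges consist of two edges of $F$ with different labels.
Each such wedge has an overlap of measure $1/4$.
Using $|F|\le m_0$ and \eqref{eq:typical}, we obtain
\begin{align*}
\mu(P_2)&\le(d-1)|F|-\tfrac14(49.5|F|-1275n_0)\\
&\le(d-1)m_0-\tfrac14(49.5m_0-1275n_0)
\le(d-1)m_0-(3-O(\lambda^{-1/2}))n.
\end{align*}

By Lemma~\ref{lem:events}(1), the right-hand side of \eqref{eq:split} is therefore at most $W-(1-O(\lambda^{-1/2}))n$.
For large $\lambda$, this is at most $\E[W]-3n/4\le\mu(C)-n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume the events above, and let $X\subseteq A\cap Q$ be feasible, with $P=P(X)$.
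List the types of its at most $n$ global elements with multiplicity, and pad the list with $C_0$ to obtain $C_1,\dots,C_n\in\mathcal C$.
Put $\psi(z)=\frac1n\sum_{l=1}^n1[z\in C_l]$.
The quantities subtracted from $1$ in the product in \eqref{eq:f} sum to at most $1-\psi(z)$, and each is at most $2p_0$ by Lemma~\ref{lem:events}(3).
We have $1-t\ge\e^{-(1+4p_0)t}$ for $0\le t\le2p_0\le1/2$.
So the product is at least $\e^{-1-4p_0}(1+\psi(z))$.
By Lemma~\ref{lem:local},
\begin{align*}
\mu(U)-f(X)&\ge\e^{-1-4p_0}\Bigl(\mu(U)-\mu(P)+\frac1n\sum_{l=1}^n\bigl(\mu(C_l)-\mu(P\cap C_l)\bigr)\Bigr)\\
&\ge\e^{-1-4p_0}\Bigl(1+\frac1{2u}\Bigr)\mu(U).
\end{align*}
For $p_0\le1/(40u)$, this is at least $(1/\e+1/(9u))\mu(U)$.
Taking $c_0\le1/(9u)$ and using Lemma~\ref{lem:omni} completes the proof.
\end{proof}

\noindent
\emph{Remark.}
The barrier $1-1/\e$, shown for one round in~\cite{DKP}, persists for any number of rounds.
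Let $p\le1/4$ and $\D=\{X:|X|\le r\}$, which is both a matroid and a knapsack constraint.
Take $f(X)=1-\prod_B(1-|X\cap B|/r)$ with so many disjoint blocks $B$ of size $r$ that $\opt(A)=1$ with probability $1-o(1)$.
When a strategy first touches a block, the states in that block are independent of the past.
So, with at most $\e^{pr/6}$ queries, every touched block has at most $2pr$ active elements with probability at least $1-\e^{-pr/6}$.
In that event, $\opt(A\cap Q)\le1-\e^{-1-4p}$.

\end{document}
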